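# PAC Learning Depth-3 AC⁰ Circuits of Top Fanin $K$ in Time $2^{K^{10/13}n^{3/13+o(1)}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Ren and Gu (2017) showed that depth-3 AC⁰ circuits of top fanin $K$ can be PAC learned in time $2^{\widetilde O(K\sqrt n)}$. Combined with the width reduction of Klivans and Servedio (2004), their method gives $2^{\widetilde O(K^{2/3}n^{1/3})}$.

We give a randomized algorithm that learns these circuits under any distribution in time $2^{K^{10/13}n^{3/13+o(1)}}$. This lowers the exponent by a polynomial factor for every $K\le n^{1-\Omega(1)}$, and the circuit may have any polynomial size. The algorithm computes its features from the sample. Its dependence on $K$ comes from approximating each bottom gate from below, to inverse polynomial error, before $K$ of these gates are multiplied.

**Keywords:** PAC Learning, AC⁰ Circuits, Containers, One-Sided Approximation

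## 1. Introduction

AC⁰ is learnable in quasi-polynomial time under the uniform distribution (Linial et al., 1993). Under arbitrary distributions progress has been slow even at depth 2. Klivans and Servedio (2004) learn polynomial-size DNF formulae in time $2^{\widetilde O(n^{1/3})}$ through polynomial threshold functions (PTFs). By Razborov and Sherstov (2010), no fixed set of features represents all such formulae in substantially smaller dimension.

At depth 3, Ding et al. (2017) construct PTFs of degree $\widetilde O(K\sqrt n)$ for top fanin $K$. Their argument gives degree $\widetilde O(K\sqrt t)$ for bottom fanin $t$, and the decomposition of Klivans and Servedio reduces the bottom fanin to $t$ at an additive cost $\widetilde O(n/t)$. Balancing gives time $2^{\widetilde O(K^{2/3}n^{1/3})}$. We regard this bound as known and take it as our benchmark.

Two other results place no restriction on the top fanin. The approximate degree bounds of Bun et al. (2021) give sub-exponential time when the middle fanin is at most $n^{2-\Omega(1)}$. Chen et al. (2026), improving on Servedio and Tan (2017), learn depth-3 circuits of size $n^c$ in time $2^{n-\Omega(n/c)}$.

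Features that depend on the distribution can do better than fixed ones. Diakonikolas et al. (2025) and Chen et al. (2025) use them to learn conjunctions agnostically in time $2^{\widetilde O(n^{1/3})}$. Building on this, Patel (2026) and Barzilai (2026) beat fixed features on special classes of DNF formulae.

### 1.1. Our Results

**Theorem 1 (Main Result.)** *Fix a constant $c$. Depth-3 circuits on $n$ variables of size at most $n^c$ and top fanin $K$ can be learned to accuracy and confidence $(\epsilon,\delta)$ under any distribution in time*
$$2^{K^{10/13}\,n^{3/13+o(1)}}\cdot \mathrm{poly}(1/\epsilon,\log(1/\delta)).$$

The table lists the exponent $a$ in the running time $2^{n^{a+o(1)}}$.

| Top fanin | Ding et al. | Benchmark | Theorem 1 |
|---|---|---|---|
| $O(1)$ | $1/2$ | $1/3$ | $3/13$ |
| $n^{1/2}$ | trivial | $2/3$ | $8/13$ |
| $n^{9/10}$ | trivial | $14/15$ | $12/13$ |

**Our Techniques.** Suppose the target is an AND of $K$ DNF formulae. Some product of $K$ terms implies the target and covers an $n^{-O(K)}$ fraction of its positive examples. The difficulty is that this fraction is exponentially small. An approximation that costs $n^a\log(1/\text{error})$ leads to the exponent $Kn^a$, which is useless once $K\ge n^{1-a}$.

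We first split the distribution into cells, on each of which conditioning changes the marginals very little. Within a cell, every term of non-negligible probability is covered by a few small sets of literals, called containers, from a short computable list. Containers let us approximate the part of a term whose literals are often false. This approximation is from below, so it never accepts a negative example, and inverse polynomial error suffices whatever $K$ is. Only then do we choose the $K$ terms. Their rarely false literals are handled together, to exponentially small error, by an inclusion-exclusion expansion that postpones correlated literals.

Several ideas are borrowed:

- The splitting is a form of the pinning argument (Raghavendra and Tan, 2012).
- The container proof follows the moment and density increment strategy of Kelley and Meka (2023) and Abboud et al. (2024), with a norm close to $L_1$ in place of $L_2$. The name comes from the hypergraph container method.
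- Discarding literals by means of positive examples goes back to Babai et al. (1986), and appears in the agnostic learners above.
- Claim 6 is a polynomial analogue of variable-time search (Ambainis, 2010).
- The fourth root in Claim 7 parallels the quantum protocol of Bottesch et al. (2015) for disjointness under product distributions.

### 1.2. Organization

Section 2 fixes notation and states the results we cite. Section 3 constructs the approximations and derives a weak learner. Section 4 gives the learning algorithm.

## 2. Preliminaries

### 2.1. Basic Notions

We assume that $n$ is large and write $\widehat O(d)$ for $d\cdot\exp(O(\sqrt{\ln n}\,\ln\ln n))=d\,n^{o(1)}$. Constants may depend on $c$.

Number the $N=2n$ literals, and let $a_j(x)\in\{0,1\}$ indicate that literal $j$ is false at $x$. For sets $S,C\subseteq[N]$ and a tuple $T$ over $[N]$, with repetitions allowed, put
$$Z_S=\prod_{j\in S}(1-a_j),\qquad A_T=\prod_{j\in T}a_j,\qquad c_C=\sum_{j\in C}a_j .$$
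Thus $Z_S$ is the term whose literals are $S$. We write $\nu(F)$ for the expectation of $F$ under $\nu$, and $\operatorname{avg}$ for a uniform average.

A *dictionary of cost $d\ge1$* is a list of $2^{\widehat O(d)}$ Boolean functions on $\{0,1\}^n$, including the constant 1, each given by a circuit of $2^{\widehat O(d)}$ threshold gates. A *combination* is a real linear combination of its members whose *weight*, the sum of the absolute coefficients, is at most $2^{\widehat O(d)}$. A Boolean function is *simple* over the dictionary if some combination is within $1/10$ of it at every point.

A union of $2^{\widehat O(d)}$ dictionaries of cost $d$ has cost $d$. Distributions are given to our procedures as tables of rational weights. Every dictionary of cost $d$ below is built by enumeration, in time $2^{\widehat O(d)}$ times a polynomial in the length of the table.

If $\Sigma$ is a sum of independent $[0,1]$-valued variables, Markov's inequality for $e^\Sigma$ gives
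$$\Pr[\Sigma>2\,\mathbb E\Sigma+y]\le e^{-y}.\tag{1}$$

**Fact A.** *For integers $G,\lambda\ge1$ there is a polynomial $P$ of degree $k=O(\sqrt{G\lambda}+\lambda)$ with $|P(y+v)-\mathrm{AND}(y)|\le e^{-\lambda}$ for all $y\in\{0,1\}^G$ and $v\in[-\frac1{10},\frac1{10}]^G$.*

This is the approximation of Buhrman et al. (1999), made robust by the theorem of Sherstov (2013). The weight of $P$ is at most $2(G+1)^k(22k)^k$, by Newton interpolation on the grid of step $1/(10k)$ in $[0,\frac1{10}]^G$, where $|P|\le 2$. Substituting combinations into $P$ gives the following.

**Claim 1** *Let $G,\lambda\le n^{O(1)}$. From a dictionary of cost $d$ we can build one of cost $d(\sqrt{G\lambda}+\lambda)$, such that every AND of at most $G$ functions simple over the first is everywhere within $e^{-\lambda}$ of a combination over the second.*

**Fact B** (Ricard and Xu, 2016). *If $0<\eta\le1$ and $d_1,\dots,d_z$ are the martingale differences of $U$ along a filtration, then $\eta\sum_i\|d_i\|_{1+\eta}^2\le\|U\|_{1+\eta}^2$.*

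### 2.2. PAC Learning

A PAC learner (Valiant, 1984) receives independent examples $(x,f(x))$ from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. We use two standard tools.

**Fact C** (Freund and Schapire, 1997). *Suppose that for every distribution on $s$ labeled points we can find a hypothesis of error at most $1/2-\gamma$. Then $O(\gamma^{-2}\log s)$ rounds of multiplicative reweighting produce a majority vote that is correct on all $s$ points.*

**Fact D** (Blumer et al., 1987). *Let $\mathcal H$ be a finite class and $s\ge\epsilon^{-1}\ln(|\mathcal H|/\delta)$. With probability at least $1-\delta$, every member of $\mathcal H$ consistent with $s$ examples has error at most $\epsilon$.*

### 2.3. AC⁰ Circuits

A $\Pi_3$-circuit of top fanin $K$ is an AND of $K$ DNF formulae, and a $\Sigma_3$-circuit is the negation of one. Until Section 4 the target $f$ is a $\Pi_3$-circuit with at most $M=\lceil n^c\rceil$ terms in total. We assume $K\le n$, since otherwise memorizing the sample proves Theorem 1.

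## 3. Representation over a Computed Dictionary

Throughout this section,
$$\xi=\frac1{Mn^2},\qquad m_0=2\Big\lceil\log_2\frac2\xi\Big\rceil,\qquad r=\lceil\sqrt{\ln n}\,\rceil,\qquad z=\big\lceil(200\ln N)^{2r+1}\big\rceil .$$
Both $z$ and $N^{1/r}$ are $\widehat O(1)$, and $z$ exceeds every fixed power of $\ln n$.

### 3.1. Regular Distributions

Fix a nonempty $J\subseteq[N]$ and a distribution $\nu$ on $\{0,1\}^n$. Define
$$p_j=\nu(a_j)+\frac1N,\qquad b_j=\frac{a_j+1/N}{p_j},\qquad \alpha(T)=\nu\Big(\prod_{j\in T}b_j\Big),\qquad \rho_T(j)=\frac{\alpha(T,j)}{\alpha(T)}.$$
Then $\nu(b_j)=1$ and $0<b_j\le\min(N+1,2/p_j)$. Write $p(S)=\sum_{j\in S}p_j$. We measure the distance of a nonnegative vector $u$ from the all-ones vector by the convex function
$$\Delta(u)=\sum_{j\in J}(\sqrt{u_j}-1)^2 .$$
Since $|u_j-1|\le2|\sqrt{u_j}-1|+(\sqrt{u_j}-1)^2$, for $I\subseteq J$ with $\Delta(u)\le|I|$ we have
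$$\operatorname{avg}_{j\in I}|u_j-1|\le3\sqrt{\Delta(u)/|I|}.\tag{2}$$

Next we define a family $\mathcal I$ of subsets of $J$. For nonempty $I\subseteq J$, let $w_I=\operatorname{avg}_{j\in I}b_j$, and let $\Omega_I$ be the event $|w_I-1|\le1/z$. For $T\in I^{m_0}$ put
$$\Phi_I(T)=\nu\Big(1_{\Omega_I}\prod_{j\in T}\Big(1-\frac{b_j}{w_I}\Big)\Big),\qquad \beta(T)=\nu\Big(\prod_{j\in T}(1+2b_j)\Big),\qquad \varphi_I(T)=\frac{|\Phi_I(T)|}{\beta(T)} .$$
Note that $\varphi_I(T)\le\min(1,|\Phi_I(T)|)$. For shorter tuples, $\beta$ is given by the same formula, and
$$\varphi_I(T)=\big(\operatorname{avg}_{j\in I}\varphi_I(T,j)^r\big)^{1/r}.$$

A *level set* of $I$ is a set $\{j\in I:\varphi_I(T,j)\ge v\}$, where $v$ is real and $T$ is a tuple over $I$ of length less than $m_0$. Let $\mathcal I$ be the smallest family that contains $J$ and, with each $I$, all its nonempty level sets of size at most $|I|/2$. Each $I$ has at most $N^{m_0+1}$ nonempty level sets, so $|\mathcal I|\le2^{O(\log^3n)}$. The values $\varphi_I^r$ are rational, so $\mathcal I$ can be computed exactly.

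Let $t\ge2$ and $m\ge m_0z$. We call $\nu$ *$(t,m)$-regular on $J$* if

- **(R1)** $\Delta(\rho_T)\le t|T|$ for every tuple $T$ over $J$ of length at most $m$;
- **(R2)** $\nu(\Omega_I)\ge1-\xi/2$ for every $I\in\mathcal I$ with $|I|\ge tz^4$.

**Claim 2** *Given a distribution $\mu$, we can compute disjoint cells $Y\subseteq\{0,1\}^n$ of total mass at least $1-\xi$, such that each conditional distribution $\mu_Y$ is $(t,m)$-regular on $J$. Each cell has mass at least $2^{-\widehat O(|J|/t+m)}$, and the indicators of the cells lie in a dictionary of cost $|J|/t+m$.*

**Proof** For an event $\Omega$, let $u(\Omega)$ be the vector of conditional expectations $\nu(b_j\mid\Omega)$. We first show that if $\nu$ is not regular, then we can find an event $\Omega$, given by one threshold gate, with
$$\omega:=\nu(\Omega)\ge(2N)^{-m-2},\qquad \Delta(u(\Omega))\ge\frac{t\ln(e/\omega)}{8\ln 2N}.\tag{3}$$

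Suppose (R1) fails at a tuple $T$ of length $d$. Then $d\ge1$. Expanding $\prod_{j\in T}(a_j+1/N)$ writes $\rho_T$ as a convex combination of the vectors $u(A_{T'}=1)$, over the sub-tuples $T'$, with coefficients at most $N^d\nu(A_{T'})$. The sub-tuples with $\nu(A_{T'})<(2N)^{-d-2}$ have total coefficient at most $(2N)^{-2}$, and $\Delta(u(\Omega))\le(2N)^2$ for every $\Omega$. By convexity, one of the other sub-tuples has $\Delta\ge td-1\ge td/2$. For it $\ln(e/\omega)\le4d\ln2N$, which gives (3).

Suppose (R2) fails at $I$. One of the events $w_I>1+1/z$ and $w_I<1-1/z$ has probability above $\xi/4$. By (2) it has $\Delta\ge|I|/(9z^2)\ge tz^2/9$, which again gives (3).

Now put $H=8|J|\ln^2(2N)/t$ and start from the trivial partition of the cube. While some part $Y$ has mass at least $e^{-2H}$ and $\mu_Y$ is not regular, split it by such an event. Consider the potential $\sum_Y\mu(Y)\sum_{j\in J}\ln p_j(Y)$, where $p_j(Y)$ is computed under $\mu_Y$. It stays in an interval of length $|J|\ln2N$.

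We have $\omega u(\Omega)+(1-\omega)u(\Omega^c)=\mathbf 1$, and $u-1-\ln u\ge(\sqrt u-1)^2$ for $u>0$. Hence a split lowers the potential by at least $\mu(Y)\,\omega\,\Delta(u(\Omega))$. It raises the entropy of the partition by at most $\mu(Y)\,\omega\ln(e/\omega)$. By (3), the entropy never exceeds $H$, and there are at most $He^{2H}(2N)^{m+2}$ splits.

At the end, the parts of mass below $e^{-2H}$ have total mass at most $1/2$, by Markov's inequality. Output the other parts, and repeat on $\mu$ conditioned on what remains. Stop when the remaining mass is at most $\xi$. This takes $O(\log n)$ rounds, and every cell has mass at least $\xi e^{-2H}$. ■

For a regular distribution, let $E_T=\{j\in J:\rho_T(j)>4\}$. By (R1), $|E_T|\le t|T|$ when $|T|\le m$.

**Claim 3** *Let $\nu$ be $(t,m)$-regular on $J$. If $p_j\le\theta$ on $C\subseteq J$ and $d\le m$, then $c_C>6\theta(|C|+td)$ with probability at most $e^{-d}$.*

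**Proof** Since $u\le2+2(\sqrt u-1)^2$, (R1) gives $\sum_{j\in C}p_j\rho_T(j)\le2\theta(|C|+td)$ whenever $|T|<d$. Summing over one index at a time, the $d$-th moment of $\sum_{j\in C}p_jb_j\ge c_C$ is at most $(2\theta(|C|+td))^d$. Apply Markov's inequality. ■

### 3.2. Covering a Term with Containers

In this subsection $\nu$ is $(t,m)$-regular on $J$. We first show that $\Phi_I$ is tiny on average when $I$ is large.

**Claim 4** *If $I\subseteq J$ and $|I|\ge tz^4$, then $\varphi_I(\emptyset)<(120\ln N)^{-m_0}$.*

**Proof** Let $\eta=1/\ln2N$. All norms are $L_{1+\eta}$ norms over uniform tuples from $I$. For $T\in I^{m_0z}$ put
$$U(T)=\nu\Big(1_{\Omega_I}\prod_{j\in T}\frac{b_j}{w_I}\Big)\le(1-1/z)^{-m_0z}\alpha(T)\le4^{m_0}\alpha(T).$$
For $0\le u\le2N$ we have $u^{1+\eta}\le1+2e|u-1|$. So by (R1) and (2), every shorter tuple $T$ satisfies
$$\operatorname{avg}_{j\in I}\rho_T(j)^{1+\eta}\le1+17\sqrt{m_0/z^3}\le1+1/z .$$
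Averaging over one index at a time gives $\|\alpha\|\le e^{m_0}$, and hence $\|U\|\le11^{m_0}$.

Divide the indices into $m_0$ blocks of size $z$. Averaging over an index $j$ deletes its factor $b_j/w_I$. Start with all indices outside the first block known, and reveal those of the first block one by one. By Fact B, some martingale difference has norm at most $\|U\|/\sqrt{\eta z}$. Average that difference over the other $z-1$ indices of the block, which does not increase its norm. The result is $U$ with the $z$ factors of the block replaced by a single factor $b_j/w_I-1$.

Doing this in every block leaves $\pm\Phi_I$. Therefore
$$\varphi_I(\emptyset)^r\le\operatorname{avg}|\Phi_I|\le\big(11/\sqrt{\eta z}\big)^{m_0}<(120\ln N)^{-rm_0}$$
by the choice of $z$. ■

For a tuple $T$ over $J$ of length less than $m_0$, define $\sigma_T$ by $\beta(T,j)=\beta(T)(1+2\sigma_T(j))$. Expanding the product in $\beta$ shows that $\sigma_T$ is a convex combination of the vectors $\rho_{T'}$ over sub-tuples $T'$. So $\Delta(\sigma_T)\le tm_0$ and $\sigma_T(j)\le2/p_j$. For each power of two $g\in[4,2N]$, the set
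$$B(T,g)=\{j\in J:\sigma_T(j)\ge g\}$$
therefore has size at most $4tm_0/g$. The *containers* are these sets together with the members of $\mathcal I$. There are $2^{\widehat O(1)}$ of them.

**Claim 5** *Let $4/N\le\theta\le1$ and $S\subseteq J$. Suppose that $\nu(Z_S)\ge\xi$ and $p_j\ge\theta$ on $S$. Then $S$ is covered by $\widehat O(1/\theta)$ containers whose sizes sum to $\widehat O(t)$.*

**Proof** Let $\Lambda=z^4N^{2/r}$. We show that for nonempty $S$ there are a container $C$ and a number $g\in[1,2/\theta]$ with
$$|S\cap C|\ge\frac{|S|}{\Lambda g},\qquad|C|\le\frac{\Lambda t}{g}.\tag{4}$$
This suffices. The hypotheses pass to subsets of $S$, so we may apply (4) repeatedly to the uncovered part. The resulting numbers $g_i$ satisfy $\sum_i1/(\Lambda g_i)\le1+\ln N$, which gives both bounds.

Choose $I\in\mathcal I$ to maximize $|S\cap I|/|I|^{1/r}$, and put $S'=S\cap I$. Comparison with $J$ gives $|S'|\ge N^{-1/r}|S|$. If $|I|<tz^4$, then (4) holds with $C=I$ and $g=1$. If some $B(T,g)$ contains at least a $1/(gN^{1/r})$ fraction of $S'$, then $g\le2/\theta$ and (4) holds with that set. Suppose neither happens.

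Fix a tuple $T$ over $S'$ of length less than $m_0$, and write $\varphi=\varphi_I$. By maximality, a level set $C$ of $I$ contains at most a $2(|C|/|I|)^{1/r}$ fraction of $S'$. (For $|C|>|I|/2$ this is trivial.) Markov's inequality on $I$ then shows that $\varphi(T,j)>v\varphi(T)$ for at most a $2/v$ fraction of the $j\in S'$. Also $\varphi(T,j)\le N^{1/r}\varphi(T)$ for all $j\in I$. Integrating over $v$,
$$\operatorname{avg}_{j\in S'}\varphi(T,j)\le(1+2\ln N)\,\varphi(T).$$
Our assumption on the sets $B(T,g)$ gives
$$\operatorname{avg}_{j\in S'}\sigma_T(j)\,1[\sigma_T(j)\ge4]\le2N^{-1/r}\log_2N .$$
Splitting according to whether $\sigma_T(j)<4$, we obtain
$$\operatorname{avg}_{j\in S'}\beta(T,j)\varphi(T,j)\le\big(9(1+2\ln N)+4\log_2N\big)\beta(T)\varphi(T)\le30\ln N\cdot\beta(T)\varphi(T).$$
Iterating this and using Claim 4,
$$\operatorname{avg}_{T\in S'^{\,m_0}}|\Phi_I(T)|\le(30\ln N)^{m_0}\varphi(\emptyset)<4^{-m_0}.$$

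On the other hand, the average of $\Phi_I$ over these tuples equals $\nu\big(1_{\Omega_I}(1-w_{S'}/w_I)^{m_0}\big)$. The integrand is nonnegative because $m_0$ is even. By (R2), with probability at least $\xi/2$ both $\Omega_I$ and $Z_S=1$ hold. At such points $w_I\ge1/2$ and $w_{S'}\le1/(N\theta)\le1/4$. So the average is at least $(\xi/2)2^{-m_0}\ge4^{-m_0}$, a contradiction. ■

### 3.3. Approximating One Term from Below

For a set $C$, its *atoms* are the constant 1, the functions $1[c_C\ge s]$, and the indicators of "the $s$-th false literal in $C$ is $j$". They form a dictionary of cost 1. For any $S$, the function
$$V^S_{C,s}=1-\sum_{j\in S}1[\text{the $s$-th false literal in $C$ is $j$}]$$
is Boolean and simple over these atoms.

**Claim 6** *Given a list of $2^{\widehat O(1)}$ subsets of $[N]$ and an integer $1\le W\le n^{O(1)}$, we can build a dictionary of cost $\sqrt W$ with the following property. Let $S$ be covered by sets $C_1,\dots,C_q$ from the list, with $q\le W$. Let $\nu'$ be any distribution supported on points where $\sum_ic_{C_i}\le W$. Then some simple $F\le Z_S$ has $\nu'(F\ne Z_S)\le\xi$.*

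**Proof** Let $\ell=\lceil\ln^2n\rceil$. For each power of two $s\le W$, assign the indices in $[q]$ independently and uniformly to $\lceil W/s\rceil$ groups. Call $i$ *$s$-active* at $x$ if $c_{C_i}(x)\ge s$. For a group $\Gamma$, let $F_{s,\Gamma}(x)=1$ exactly when both of the following hold:

- at most $\ell$ indices of $\Gamma$ are $s$-active;
- $V^S_{C_i,s'}(x)=1$ for every $s$-active $i\in\Gamma$ and every $s'<2s$.

Let $F$ be the AND of all the $F_{s,\Gamma}$ and of the conditions $c_{C_i}\le W$.

If $F(x)=1$, then every false literal of every $C_i$ was checked to lie outside $S$, at the scale with $s\le c_{C_i}(x)<2s$. Hence $F\le Z_S$. At a point in the support of $\nu'$, at most $W/s$ indices are $s$-active, and $F=Z_S$ unless some group receives more than $\ell$ of them. By (1) and a union bound, this has probability $n^{-\omega(1)}$. So does the event that some group at scale $s$ has more than $\ell s$ members. We can thus fix the groups so that they have size at most $\ell s$ and $\nu'(F\ne Z_S)\le\xi$.

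Write $F_{s,\Gamma}$ as a sum over the at most $(W+1)^\ell$ choices of its set of active indices. Each summand is an AND of at most $3\ell s$ functions simple over the atoms. Approximate each within $(W+1)^{-\ell}/10$ by Claim 1. Then $F_{s,\Gamma}$ is simple at cost $\sqrt s$. By Claim 1 again, the AND over the $\lceil W/s\rceil$ groups is simple at cost $\sqrt W$, and so is the AND of the conditions $c_{C_i}\le W$. Finally, $F$ is an AND of $O(\log n)$ such functions. ■

**Claim 7** *Let $Q^3\ge2$, $Q^2\le N/4$ and $|J|\le Q^4$. Given any distribution $\mu$, we can build a dictionary of cost $Q$ for which the following holds, except with probability $e^{-n^2}$. For every $S\subseteq J$, some simple $F\le Z_S$ has $\mu(F\ne Z_S)\le4\xi$.*

**Proof** Apply Claim 2 with $t=Q^3$ and $m=m_0z$. There are $2^{\widehat O(Q)}$ cells. We set $F=0$ outside the cells, define $F$ separately on each cell, and multiply the dictionary of each cell by its indicator. It suffices to achieve error $3\xi$ under the conditional distribution $\nu$ of a cell. If $\nu(Z_S)<\xi$, take $F=0$.

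Otherwise let $C_0=\{j\in J:p_j<Q^{-2}\}$. By Claim 3 with $d=m_0$, we have $c_{C_0}=\widehat O(Q^2)$ except with probability $\xi$. By Claim 5, fix a cover of $S\setminus C_0$ by containers $C_1,\dots,C_q$, with $q=\widehat O(Q^2)$ and total size $L=\widehat O(Q^3)$.

Draw a pool of $\lceil n^3/\xi\rceil$ points from $\nu$. For $D\subseteq J$, call $x$ *bad* for $(S,D)$ if $Z_S(x)=1$ and $\sum_{i\ge1}c_{C_i\setminus D}(x)>L/Q$. Except with probability $4^Ne^{-n^3}$, the pool contains a bad point for every pair $(S,D)$ whose bad points have mass at least $\xi$. A union bound over the cells gives the stated failure probability.

Start with $D=\emptyset$. While the pool contains a bad point, add its false literals in $J$ to $D$. This keeps $D$ disjoint from $S$, and lowers $\sum_{i\ge1}|C_i\setminus D|$ by more than $L/Q$. So the process stops within $Q$ steps, and the bad points then have mass below $\xi$.

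Now $C_0,C_1\setminus D,\dots,C_q\setminus D$ cover $S$, and their counts sum to $\widehat O(Q^2)$ outside a set of mass $2\xi$. Apply Claim 6 to $\nu$ conditioned on the complement of that set. The set $D$ is determined by at most $Q$ pool points, so we take the union of the dictionaries over its $2^{\widehat O(Q)}$ possible values. ■

For the rest of the section set
$$R=2(n/K)^{3/13},\qquad t=R^{10/3},\qquad\text{so that } N/t\le KR .$$
Let $\nu$ be $(t,m)$-regular on $[N]$, where $m$ is fixed in Section 3.4. Divide the literals into three classes:
$$J_0=\{j:p_j<R^{-2}\},\qquad J_1=\{j:R^{-2}\le p_j<R^{-4/3}\},\qquad J_2=\{j:p_j\ge R^{-4/3}\}.$$

**Claim 8** *We can build a dictionary of cost $R$ for which the following holds with probability $1-o(1)$. For every $S$ with $\nu(Z_S)\ge\xi$, there are at most $N^{m_0}$ simple functions $F\le Z_{S\setminus J_0}$ whose OR differs from $Z_{S\setminus J_0}$ with probability at most $(4N+3)\xi$.*

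**Proof** *The class $J_2$.* By Claim 5, $S\cap J_2$ is covered by $\widehat O(R^{4/3})$ containers of total size $\widehat O(R^{10/3})$. Cut each container into consecutive pieces of $\lfloor R^2\rfloor$ elements, the last possibly shorter. This gives $\widehat O(R^{4/3})$ pieces.

Put $Q=R^{2/3}$, and call a union of at most $Q$ pieces of containers a *bundle*. There are $2^{\widehat O(Q)}$ bundles, each of size at most $Q^4$, and we apply Claim 7 with the distribution $\nu$ to all of them. The set $S\cap J_2$ is covered by $\widehat O(R^{2/3})$ bundles, of which at most $N$ are needed. The AND of the corresponding approximators is a function $F'\le Z_{S\cap J_2}$ with error at most $4N\xi$. By Claim 1 it is simple at cost $R^{1/3}Q=R$.

*The class $J_1$.* Assume $S\cap J_1\neq\emptyset$ and put $\theta=R^{-4/3}$, so that $\theta t=R^2$. By Claim 5, $S\cap J_1$ is covered by $q=\widehat O(R^2)$ sets $C_i$ of total size $L=\widehat O(t)$, each the intersection of a container with $J_1$. These sets may overlap, so let $\mu_j$ be the number of them that contain $j$. Call a tuple $T$ over $J_1$ of length less than $m_0$ *light* at $x$ if
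$$\sum_{j\notin E_T}\mu_ja_j(x)\le12\theta L .$$

Consider the sum of $A_T\prod_{j\in T}\mu_j$ over those $T\in J_1^{m_0}$ in which each entry lies outside $E_{T'}$, where $T'$ is the prefix before it. Such tuples have $\nu(A_T)\le\alpha(T)\prod_{j\in T}p_j\le\prod_{j\in T}4p_j$. So the sum has expectation at most $(4\theta L)^{m_0}$. At a point with no light tuple it exceeds $(12\theta L)^{m_0}$. Hence a light tuple exists except with probability $3^{-m_0}\le\xi$.

By Claim 3 with $d=\lceil2m_0\ln N\rceil$ and a union bound, except with probability $\xi$ we also have $c_{E_T\cap J_1}=\widehat O(R^2)$ for all $T$ of length less than $m_0$. Assign each point outside these two exceptional sets to one of its light tuples.

For each $T$, the sets $E_T\cap J_1,\ C_1\setminus E_T,\dots,C_q\setminus E_T$ cover $S\cap J_1$. They come from a list of size $2^{\widehat O(1)}$ that does not depend on $S$. Their counts sum to $\widehat O(R^2)$ on the points assigned to $T$. Apply Claim 6 to $\nu$ conditioned on those points, and obtain $F_T\le Z_{S\cap J_1}$, simple at cost $R$. The OR of the $F_T$ has error at most $3\xi$. By Claim 1, the products $F'F_T$ are as required. ■

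### 3.4. Approximating the Rarely False Literals

Let $\lambda=\lceil K\ln(MN^{m_0})+\ln30\rceil=\widehat O(K)$. If $\nu(Z_S)\ge\xi$, then Claim 5 with $\theta=4/N$ shows that only $\widehat O(t)$ literals of $S$ have $p_j\ge4/N$. Hence
$$p(S\cap J_0)\le\widehat O(t)R^{-2}+4=\widehat O(R^{4/3}).$$
We can therefore fix an integer $G\ge\lambda R^{4/3}$, with $G=\widehat O(KR^{4/3})$, such that $p(S\cap J_0)\le G/K$ for all these $S$.

Let $k=O(\sqrt{G\lambda})=\widehat O(KR^{2/3})$ be the degree bound in Fact A for $G$ inputs and error $e^{-\lambda-1}$. Choose $\kappa=O(k\ln n)$, with $\kappa\ge k+\lambda+1$, so that $e^\kappa$ bounds both $(G+1)^k$ and the weight of that polynomial. Put
$$d=\lceil120\kappa\rceil,\qquad d'=\lceil2d\ln N\rceil,\qquad m=\max(d',m_0z)=\widehat O(KR^{2/3}).$$
None of these parameters depends on $\nu$.

**Claim 9** *A randomized procedure builds a dictionary of cost $KR$ with the following property. For each fixed $S\subseteq J_0$ with $p(S)\le G$, with probability at least $1/2$ some combination $P$ has $\nu(|Z_S-P|)\le e^{-\lambda}$.*

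**Proof** *Step 1.* Assign the literals of $J_0$ independently and uniformly to $G$ groups. Then $Z_S$ is an AND of $G$ terms, one for each group. By Fact A, it is within $e^{-\lambda-1}$ of a linear combination of the terms $Z_{S\cap U}$, where $U$ ranges over the unions of at most $k$ groups. The coefficients do not depend on the assignment and have weight at most $e^\kappa$. By (1), except with probability $e^{-\kappa}$, every such $U$ satisfies
$$p(S\cap U)\le2k+2\kappa\le4\kappa.\tag{5}$$

*Step 2.* For a tuple $T$ and a set $D$, write $D\setminus E_T=\{j_1<\dots<j_q\}$ and $D_i=(D\cap E_T)\cup\{j_1,\dots,j_{i-1}\}$. Considering the first false literal of $D\setminus E_T$ gives the identity
$$A_TZ_D=A_TZ_{D\cap E_T}-\sum_{i=1}^qA_{(T,j_i)}Z_{D_i}.$$
Call the pairs $((T,j_i),D_i)$ the children of $(T,D)$. Start at $(\emptyset,S\cap U)$ and expand the children to depth $d$. Each tuple occurs at most once. This writes $Z_{S\cap U}$ as a sum of *main terms* $\pm A_TZ_{S'}$, with $|T|<d$ and $S'\subseteq E_T\cap U$, plus a remainder. The absolute value of the remainder is at most the sum of $A_T$ over the nodes at depth $d$.

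Each appended entry lies outside the current $E_T$, so $\nu(A_T)\le\prod_{j\in T}4p_j$ at every node. Consider the descendants $h$ levels below $(T,D)$, and for each take the product of $p_j$ over its $h$ appended entries. By induction on $h$, these products sum to at most $p(D)^h/h!$. Indeed, the intervals $[p(D_i),p(D_i)+p_{j_i})$ are disjoint and lie in $[0,p(D)]$, so
$$\sum_ip_{j_i}\frac{p(D_i)^{h-1}}{(h-1)!}\le\int_0^{p(D)}\frac{y^{h-1}}{(h-1)!}\,dy .$$
Under (5), the remainder thus has $L_1(\nu)$ norm at most $(16\kappa)^d/d!\le e^{-d}$.

*Step 3.* Fix a tuple $T$ with $|T|<d$ and the indices of the groups forming $U$. Put $C=E_T\cap U$. By Claim 3, $c_{E_T\cap J_0}\le L:=12R^{4/3}d'$ except with probability $e^{-d'}$. At a point where this holds, (1) shows that
$$c_C\le L':=\lceil2Lk/G+d'\rceil$$
except with probability $e^{-d'}$ over the assignment. Since $d'=\widehat O(k)$ and $k^2=O(G\lambda)$, we have $L'=\widehat O(KR^{4/3})$.

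Wherever $c_C\le L'$, every $S'\subseteq C$ satisfies $Z_{S'}=\prod_{s\le L'}V^{S'}_{C,s}$. By Claim 1, this Boolean product is everywhere within $e^{-d'}$ of a combination of cost
$$\sqrt{L'd'}+d'=\widehat O\big(\sqrt{KR^{4/3}\cdot KR^{2/3}}\big)=\widehat O(KR).$$
Substitute these combinations into the main terms, drop the remainders, and call the result $P$. There are $2^{\widehat O(k)}$ pairs $(T,U)$. We multiply the dictionary of each pair by $A_T$ and take the union, which has cost $KR$ and does not depend on $S$.

The expected $L_1(\nu)$ error of Step 3 is at most $e^\kappa N^d\cdot3e^{-d'}\le3e^{\kappa-d}$. So with probability at least $1/2$, this error is at most $e^{-2\kappa}$ and (5) holds. The total error is then at most $e^{-\lambda-1}+e^{\kappa-d}+e^{-2\kappa}\le e^{-\lambda}$. ■

### 3.5. The Learning Strategy

**Proposition 2** *Given a distribution $\mu$, a randomized procedure builds a dictionary of cost $KR$. For each target $f$, with probability at least $1/3$ some member $h$ satisfies $|\mu((2f-1)h)|\ge2^{-\widehat O(KR)}$.*

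**Proof** Apply Claim 2 with $J=[N]$, at cost $N/t+m=\widehat O(KR)$. In each cell $Y$, build the dictionaries of Claims 8 and 9 for $\mu_Y$. Apply Claim 1 to the first, with $K$ inputs and error $e^{-\lambda}$. Output the constant 1 and all products of $1_Y$ with one member of each of the two resulting dictionaries. The cost is $KR$.

If $\mu(f)<1/3$, take $h=1$. Otherwise some cell $Y$ has $\nu(f)\ge1/4$, where $\nu=\mu_Y$. Discard the points that satisfy a term of $f$ of probability below $\xi$, and the exceptional points of Claim 8 for all the other terms. The discarded mass is at most $M(4N+3)\xi=o(1)$.

Every remaining positive point satisfies, for each $i\in[K]$, a term $Z_{S_i}$ of the $i$-th DNF with $\nu(Z_{S_i})\ge\xi$, and one of the functions $F_i$ that Claim 8 gives for $S_i$. There are at most $(MN^{m_0})^K$ such choices. Hence for one of them, with $S=\bigcup_i(S_i\cap J_0)$, the function
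$$\Psi=Z_S\prod_{i=1}^KF_i$$
has $\nu(\Psi)\ge\frac15(MN^{m_0})^{-K}\ge6e^{-\lambda}$. Since $F_i\le Z_{S_i\setminus J_0}$, we have $\Psi\le f$ at every point. Therefore $\nu((2f-1)\Psi)\ge6e^{-\lambda}$.

Claim 1 gives a combination $P'$ that is everywhere within $e^{-\lambda}$ of $\prod_iF_i$. In particular $|P'|\le2$. The set $S$ has $p(S)\le G$ and is independent of the coins of Claim 9. So with probability at least $1/2$ that claim gives a combination $P$ for $Z_S$. Then
$$\nu(|\Psi-PP'|)\le3e^{-\lambda},\qquad\text{and so}\qquad\nu((2f-1)PP')\ge3e^{-\lambda}.$$
The product $PP'$ has weight at most $2^{\widehat O(KR)}$, and $\mu(Y)\ge2^{-\widehat O(KR)}$. So one of the functions in the expansion of $1_YPP'$ is as required. ■

For such an $h$, one of $0,1,h,1-h$ has error at most $1/2-\gamma$, for an explicit $\gamma=2^{-\widehat O(KR)}$. We can thus boost on a sample, rebuilding the dictionary in each round.

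## 4. The Learning Algorithm

### 4.1. Sample Complexity

With $s$ examples, boosting outputs a majority of $O(\gamma^{-2}\log s)$ weak hypotheses. This is a circuit of $\tau=2^{\widehat O(KR)}\log s$ threshold gates. Each gate computes one of $2^{O((n+\tau)^2)}$ functions of the inputs and the earlier gates. So the output lies in a fixed class $\mathcal H$ with $\ln|\mathcal H|=O((n+\tau)^3)$. The condition of Fact D, with confidence $\delta/2$, is met by some
$$s=2^{\widehat O(KR)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta)).$$

### 4.2. Actual Description

**Algorithm 1:** Learning depth-3 circuits of top fanin $K$

**Input:** $s$ labeled examples, and $K,c,\epsilon,\delta$.

**Output:** a hypothesis.

1. Run the boosting procedure of Fact C on the sample, using steps 2 and 3 in each round.
2. Build the dictionary of Proposition 2 for the current distribution on the sample.
3. Search its members and their negations for a hypothesis of error at most $1/2-\gamma$. If there is none, repeat step 2 with fresh coins. Abort after $O(\log(s/(\gamma\delta)))$ failures in one round.
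4. Output the majority vote of the chosen hypotheses.

**End Algorithm**

**Theorem 3** *With probability at least $1-\delta$, Algorithm 1 outputs a hypothesis of error at most $\epsilon$. It runs in time $2^{\widehat O(KR)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

**Proof** The conclusion of Proposition 2 is unchanged when $f$ is replaced by $1-f$, so it holds for both $\Pi_3$- and $\Sigma_3$-circuits. Each attempt succeeds with probability at least $1/3$. By a union bound over the rounds, the algorithm aborts with probability at most $\delta/2$. Otherwise its output is consistent with the sample by Fact C. By Fact D, it then has error at most $\epsilon$ except with probability $\delta/2$.

The boosting weights are powers of a fixed rational multiplier, so they have $\mathrm{poly}(\log s,1/\gamma)$ bits. Each attempt therefore takes time $2^{\widehat O(KR)}\mathrm{poly}(s)$. ■

Since $KR=2K^{10/13}n^{3/13}$, this proves Theorem 1.

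We close with two remarks. First, the proof uses only one property of $f$: there are $M$ terms such that every positive point satisfies at most $K$ of them whose conjunction implies $f$. Theorem 1 therefore also holds for every monotone function of $K$ polynomial-size DNF formulae, such as their majority. It holds as well for polynomial-size depth-4 circuits that are ORs of $\Pi_3$-circuits of top fanin $K$.

Second, we do not claim that the exponents are optimal, and the bound is trivial for $K\ge n$. Whether all polynomial-size depth-3 circuits can be PAC learned in time $2^{o(n)}$ remains open.
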